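# A sparse all-pair method for multiclass online learning with geometric margins in any norm

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many binary problems a $k$-class online learning problem is worth. The examples are labeled by a linear machine and lie at distance more than $\gamma$ from its decision boundary, in an arbitrary norm. An importance weighted binary learner is given as a black box. Its average regret is bounded by a nonincreasing function $\alpha(T)$ that never decays faster than $T^{-1/2}$. The all-pair method pays for $\binom k2$ binary problems.

The first result is a reduction that makes $O(kb(m+\log k))$ mistakes, for any integers $m\ge1$ and $2\le b\le k$ with $\sum_{0\le r\le\log_b k}\alpha(mb^r)\le\gamma/200$. For $\ell_\infty$ margins in $\mathbb R^n$, this replaces $O(k^2\log n/\gamma^2)$ by $O(k\log n/\gamma^2+k\log k)$. The reduction extends to weighted, non-separable sequences. It takes exponential time, unless the distances between the class weight vectors are known.

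The second result is a matching lower bound for margins $\gamma\le\min\{1,\alpha(\log_2k)\}/4000$. For every such function $\alpha$, the same sum determines the worst-case mistake bound over all norms and instance sets, up to absolute constant factors in the margin and in the number of mistakes.

## 1 Introduction

Multiclass learners are often built from binary ones, and there are two standard ways to do this. The *multi-vector method* keeps one weight vector per class. The *all-pair method* keeps one classifier per pair of classes. Which is better is an old debate (see [16]).

Supeesun and Fakcharoenphol [18] took up this question for the Perceptron algorithm with importance weighted examples. They showed that the all-pair method with linear scoring makes the same predictions as the multi-vector method, and they asked for a better understanding of the two reductions.

Each reduction has an advantage. The multi-vector method learns only $k$ vectors. The all-pair method with voting accepts any binary learner, and it measures each pair of classes on its own scale. Its mistake bound therefore depends only on the *geometric margin*, the distance from the examples to the decision boundary. The price is a factor of $k^2$.

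In this paper we determine how far the two advantages can be combined. We place binary learners on a sparse set of pairs, and compare any other pair by adding up scores along a path. A mistake is passed to the learners on the path, with importance weights chosen by the reduction.

A sparse set of pairs forces long paths, and errors accumulate along them. The main idea is to choose the paths so that their inner edges come from exponentially smaller sets. These edges are shared by many pairs, so their learners see many examples and have small average regret. The total error along a path is then a series. When the binary regret decays polynomially, the series is dominated by its first term, and $O(k)$ pairs suffice. (See Theorem 2 and Corollary 1.)

We also show that the series cannot be avoided. For every binary regret rate, and all margins below a threshold, graphs of large girth give a norm in which no algorithm does better, up to constant factors in the margin and the mistakes. (See Theorem 3.) These results concern the number of mistakes. Our algorithm is efficient only when distances between the classes are given.

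### 1.1 Organization

Section 2 gives the definitions, reviews earlier work, and states our results. Section 3 constructs the sparse set of pairs. Section 4 turns it into a learning algorithm, first for known distances and then for unknown ones. Section 5 proves the lower bounds and the corollaries.

## 2 Problem setting

Fix a norm $\|\cdot\|$ on weight vectors in $\mathbb R^n$, and an instance set $\mathcal X\subseteq\mathbb R^n$ such that $|\langle\mathbf u,\mathbf x\rangle|\le\|\mathbf u\|$ for all $\mathbf u$ and all $\mathbf x\in\mathcal X$. Any normed space of real functions on a finite domain has this form after scaling.

The classes are $\mathcal Y=\{1,\dots,k\}$, with $k\ge2$. In round $t$ the algorithm sees $\mathbf x_t\in\mathcal X$ and predicts $\hat y_t$. It then receives the label $y_t$ and a weight $c_t\in[0,c_{max}]$. Its loss $Loss(S)$ on a finite sequence $S$ is the total weight of its mistakes.

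### 2.1 Binary classification

A *rate* is a nonincreasing function $\alpha:[1,\infty)\to(0,\infty)$ such that $\alpha(1)\ge1$ and $\sqrt T\alpha(T)$ is nondecreasing.

A binary learner is a deterministic algorithm that holds a hypothesis $h_t:\mathcal X\to\mathbb R$ and receives examples with $y_t\in\{-1,+1\}$ and $c_t\in[0,1]$. It *has rate $\alpha$* if, for all $T\ge1$, all sequences of total weight at most $T$, and all $\|\mathbf v\|\le1$,

$$\sum_t c_ty_t\big(\langle\mathbf v,\mathbf x_t\rangle-h_t(\mathbf x_t)\big)\le T\alpha(T).$$

The left side is the *regret* against $\mathbf v$. If the total weight is $W$, then taking $T=\max\{\mu,W\}$ gives

$$\text{regret}\le\alpha(\mu)(\mu+W)\qquad\text{for every }\mu\ge1.\tag{1}$$

The standard examples come from mirror descent with the doubling trick [4, 9, 17]. Let $\mathcal X$ be the unit ball of $\ell_p^n$, and measure weights in $\ell_{p'}$, where $1/p+1/p'=1$. There are learners with the following rates:

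- $O(\sqrt p)\,T^{-1/2}$ for $2\le p<\infty$;
- $O(\sqrt{\log 2n})\,T^{-1/2}$ for $p=\infty$;
- $O_p(1)\,T^{-1/p'}$ for $1<p<2$.

### 2.2 Multiclass classification

A *linear machine* is a tuple $U=(\mathbf u^1,\dots,\mathbf u^k)$ of weight vectors. It *has margin $\gamma$* on an example $(\mathbf x,y)$ if

$$\langle\mathbf u^y-\mathbf u^j,\mathbf x\rangle>\gamma\|\mathbf u^y-\mathbf u^j\|\qquad\text{for all }j\ne y.$$

Equivalently, $y$ has the strictly highest score at every point within distance $\gamma$ of $\mathbf x$ in the dual norm. Let $L_\gamma(U)$ be the total weight of the examples on which this fails. A sequence is *$\gamma$-separable* if some machine has margin $\gamma$ on all of its examples.

Given pairwise scores $h^{ij}=-h^{ji}$, we say that $i$ beats $j$ on $\mathbf x$ if $h^{ij}(\mathbf x)>0$. The *Max-Win* rule predicts a class with the most wins, breaking ties in a fixed way. A class that beats all others is always predicted. Hence, after a mistake on $(\mathbf x,y)$, there is a class $j\neq y$ with $h^{yj}(\mathbf x)\le0$.

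### 2.3 Previous work

Building on Gentile [9], Supeesun and Fakcharoenphol analyze the Perceptron whose updates are scaled by the importance weights.

**Theorem 1 ([18])** *Suppose that $\|\mathbf x_t\|_2\le1$ for all $t$, and that $\mathbf u$ has weighted hinge loss at most $L$. With $C=\|\mathbf u\|_2^2$, the importance weighted Perceptron has loss at most $L+c_{max}C+\sqrt{c_{max}LC}$.*

They apply this bound to the multi-vector method. Bounds for that method [5, 12] compare the smallest gap between scores with one norm of the whole machine. The geometric margin of a machine does not control this ratio, because the differences $\mathbf u^i-\mathbf u^j$ may have very different lengths.

Pairwise geometric margins appear in the batch analysis of Platt, Cristianini and Shawe-Taylor [15]. In the online setting they give the following simple bound. Keep one binary learner per pair, predict by Max-Win, and after each mistake train one pair that the true class failed to win. On a $\gamma$-separable sequence, (1) shows that the number $M$ of mistakes satisfies $\gamma M\le\alpha(m)\big(\binom k2m+M\big)$. Therefore

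$$M\le\tbinom k2\,m\qquad\text{whenever }\alpha(m)\le\gamma/2.\tag{2}$$

We know of no published bound in terms of $\gamma$ and the binary rate that has a better dependence on $k$. Daniely, Sabato and Shalev-Shwartz [6] compare multiclass reductions in terms of the dimension $n$. Guruganesh, Liu, Schneider and Wang [10] use the distance to the correct class region as a loss, without a margin assumption.

Several of our tools are classical.

- Dekel, Keshet and Singer [7] write class vectors as sums of edge vectors along a given tree.
- Ball growing is due to Awerbuch [3], and hierarchies of nets are standard (see [11]).
- We combine learners by Weighted Majority [13], splitting a learner when it errs, as in Auer and Long [2].
- Graphs of large girth [8] are the usual obstruction to sparse spanners [1] and to low-dimensional embeddings [14].

An ordinary spanner with $O(k)$ edges would lose a factor of $\log k$ in the margin. The edge ranks of Section 3 are what remove this loss.

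### 2.4 Our results

For integers $m\ge1$ and $2\le b\le k$, define

$$F(m,b)=\sum_{r=0}^{\lfloor\log_bk\rfloor}\alpha(mb^r),\qquad \Psi(\delta)=\min\{mb:\ F(m,b)\le\delta\}.$$

The minimum of the empty set is $\infty$. Hidden constants are absolute unless a subscript shows otherwise.

**1. A reduction for every norm.**

**Theorem 2** *Suppose that there is a binary learner of rate $\alpha$. Let $0<\gamma\le1$ and $F(m,b)\le\gamma/200$. There is a deterministic algorithm, given $\gamma$ and $c_{max}$, such that for every weighted sequence $S$ and every machine $U$,*

$$Loss(S)\le 6L_\gamma(U)+O\big(c_{max}\,kb\,(m+\log k)\big).$$

Taking $b=k$ gives a bound of the same form as (2). Taking $b=2$ pays for only $O(k)$ binary problems. The algorithm takes exponential time. Theorem 4 in Section 4.1 is an efficient version for separable sequences with known class distances.

**2. A matching lower bound for every rate.**

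**Theorem 3** *Let $\alpha$ be a rate, and let $0<4000\gamma\le\min\{1,\alpha(\log_2k)\}$. There are a norm and an instance set that admit a binary learner of rate $\alpha$, and on which every algorithm, randomized or not, makes at least*

$$k\,\Psi(4000\gamma)/80$$

*expected mistakes on some $\gamma$-separable sequence. If $\Psi(4000\gamma)=\infty$, this number can be made arbitrarily large.*

The condition holds, for example, whenever $\gamma\le1/(4000\sqrt{\log_2k})$. Under the condition, $F(m,b)\le\gamma/200$ forces $m>\log_2k$. So the optimal mistake bound $M^*$, in the worst case over all problems with binary rate $\alpha$, satisfies

$$\Omega\big(k\Psi(4000\gamma)\big)\le M^*\le O\big(k\Psi(\gamma/200)\big).$$

For polynomial rates the two sides differ by a factor that depends only on the exponent. For slowly decaying rates, a constant factor in $\gamma$ can change $\Psi$ polynomially. In that case the theorems determine, up to constants, the margin at which a given number of mistakes can be guaranteed.

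Two corollaries describe these two situations. The first covers Gentile's $p$-norm algorithms.

**Corollary 1** *If there is a binary learner of rate $\tau T^{-1/q}$, with $\tau\ge1$ and $q\ge2$, then $\gamma$-separable sequences can be learned with*

$$O_q\big(k(\tau/\gamma)^q+k\log k\big)$$

*mistakes. On the unit ball of $\ell_\infty^n$ this is $O(k\log(2n)/\gamma^2+k\log k)$. On the unit ball of $\ell_p^n$, with $1<p<\infty$, $\gamma\le1/10$ and $n$ large enough, the optimal mistake bound is $\Theta_p(k\gamma^{-\max\{2,p'\}}+k\log k)$.*

The second uses the binary rate at only one value.

**Corollary 2** *Let $D\ge1$ be an integer. If there is a binary learner of rate $\alpha$, and the integer $m$ satisfies $\alpha(m)\le\gamma/(400D)$, then $\gamma$-separable sequences can be learned with $O(k^{1+1/D}(m+\log k))$ mistakes. Conversely, for all $k$ and $D$ there is such a problem, with $m=O(D^2\log k)$, that requires $k^{1+c/D}/80$ mistakes. Here $c>0$ is an absolute constant.*

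Thus a constant loss in the margin always reduces the exponent $2$ in (2) to $1+\varepsilon$, but no constant loss reduces it to $1$ in general.

## 3 A sparse network of pairs

Fix integers $2\le b\le k$ and $J\ge1$, and let $R=\lfloor\log_bk\rfloor$.

A *network* is a multigraph on $\mathcal Y$ in which every edge $e$ has a *scale* $s(e)\in\{0,\dots,J\}$ and a *rank* in $\{0,\dots,R\}$. We require that there be at most $8kb^{1-r}$ edges of rank $r$. In particular, a network has at most $16kb$ edges.

A simple path is *$s$-light* if its edges have scale at most $s$ and, for each rank, the numbers $2^{s(e)-s}$ over its edges of that rank sum to at most $5$. A *routing* assigns to each pair $\{i,j\}$ of classes a number $s_{ij}\in\{0,\dots,J\}$ and an $s_{ij}$-light path between $i$ and $j$.

A routed network *fits* a metric $d$ on $\mathcal Y$ if

- **(F1)** $d(v,v')\le5\cdot2^{s(e)}$ for every edge $e=\{v,v'\}$, and
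- **(F2)** $2^{s_{ij}}\le2d(i,j)$ for every pair $\{i,j\}$.

We first treat a single scale.

**Lemma 1** *Let $G$ be a graph on $N\le k$ vertices. There is a multiset of edges of $G$, with ranks in $\{0,\dots,R\}$, such that:*

1. *at most $(b-1)N$ edges have rank $0$, and at most $b^{1-r}N$ have rank $r\ge1$;*
2. *the ends of every edge of $G$ are joined by a path with at most one edge of rank $0$ and at most two edges of each other rank.*

**Proof:** Repeat the following step until no vertex remains. Pick a vertex, and let $B(\rho)$ be the ball of radius $\rho$ around it in the remaining graph. Take the least $\rho\ge0$ with $|B(\rho+1)|\le b|B(\rho)|$, and put $K=B(\rho)$. Select the edges of a breadth-first tree of $B(\rho+1)$. Give rank $r$ to each edge from a vertex of depth $\rho+1-r$ to its parent. Then delete $K$.

By the choice of $\rho$, we have $|B(\rho-i)|\le b^{-i}|K|$ for $0\le i\le\rho$. Hence $\rho\le R$. The step selects at most $(b-1)|K|$ edges of rank $0$, and at most $b^{1-r}|K|$ edges of rank $r\ge1$. The deleted sets are disjoint, which proves the first claim.

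Given an edge of $G$, consider the first step that deletes one of its ends. That end lies in $K$, and the other lies in $B(\rho+1)$. The tree path between them proves the second claim. ∎

The next lemma handles all scales at once, with a size that does not depend on $J$.

**Lemma 2** *For every metric $d$ on $\mathcal Y$ with nonzero distances in $[1,2^J]$, there is a routed network that fits $d$. It can be computed in time polynomial in $k$ and $J$.*

**Proof:** Let $N_0=\mathcal Y$. For $s\ge1$, let $N_s$ be a maximal subset of $N_{s-1}$ whose pairwise distances exceed $2^s$. Then $N_s$ is a single point for $s\ge J$. Join each $v\in N_{s-1}\setminus N_s$ to a point of $N_s$ within distance $2^s$, by an edge of scale $s$ and rank $0$. There are $k-1$ such *net edges*. Following them from a class $i$ leads to a point $i_s\in N_s$ with $d(i,i_s)<2^{s+1}$.

For $0\le s\le J$, let $G_s$ join the points of $N_s$ that are within distance $5\cdot2^s$. Let $V_s$ be its set of non-isolated vertices. Apply Lemma 1 to $G_s$ restricted to $V_s$, and add the resulting edges with scale $s$. All edges satisfy (F1).

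To count the edges, choose a neighbor in $G_s$ for each $v\in V_s\cap N_{s+4}$. Points of $N_{s+4}$ are more than $16\cdot2^s$ apart, so these neighbors are distinct and lie outside $N_{s+4}$. Therefore $|V_s|\le2(|N_s|-|N_{s+4}|)$, and

$$\sum_s|V_s|\le8k.$$

There are thus at most $(k-1)+8k(b-1)\le8kb$ edges of rank $0$, and at most $8kb^{1-r}$ edges of rank $r\ge1$.

For a pair $\{i,j\}$, put $s=s_{ij}=\lceil\log_2d(i,j)\rceil$. This satisfies (F2). Since $d(i_s,j_s)\le5\cdot2^s$, the points $i_s$ and $j_s$ are equal or adjacent in $G_s$. Walk from $i$ to $i_s$ along net edges, then to $j_s$ along the path from Lemma 1, and then to $j$ along net edges.

Each of the two net parts has at most one edge per scale, so it contributes less than $2$ to the sum for rank $0$. The middle part contributes at most $1$ to rank $0$, and at most $2$ to every other rank. Any simple path from $i$ to $j$ contained in this walk is therefore $s$-light. ∎

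## 4 Importance weighted multiclass classification

### 4.1 The network method

Take a routed network, orient its edges arbitrarily, and put a copy of the binary learner on each edge $e$. Let $h_e$ be its current hypothesis. For an edge $e$ on the path $P_{ij}$ from $i$ to $j$, let $\sigma_e^{ij}=+1$ if the path follows the orientation of $e$, and let $\sigma^{ij}_e=-1$ otherwise. The *network method* predicts by Max-Win with the scores

$$h^{ij}(\mathbf x)=\sum_{e\in P_{ij}}\sigma_e^{ij}\,2^{s(e)-s_{ij}}\,h_e(\mathbf x).$$

It changes its state only after a mistake. After a mistake on $(\mathbf x,y)$, it picks the first $j\ne y$ with $h^{yj}(\mathbf x)\le0$. Each learner on $P_{yj}$ then receives the instance $\mathbf x$, with label $\sigma_e^{yj}$ and importance weight $2^{s(e)-s_{yj}}\le1$.

**Theorem 4** *Suppose that the binary learner has rate $\alpha$, that the routed network fits $d$, and that $F(m,b)\le\gamma/100$. Suppose also that some machine satisfies $\|\mathbf u^i-\mathbf u^j\|\le d(i,j)$ for all $i,j$, and*

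$$\langle\mathbf u^{y_t}-\mathbf u^j,\mathbf x_t\rangle\ge\gamma\,d(y_t,j)\qquad\text{for all }t,j.$$

*Then the network method makes at most $2kmb$ mistakes.*

**Proof:** For an edge $e$ oriented from $v$ to $v'$, let

$$\mathbf v_e=\frac{\mathbf u^v-\mathbf u^{v'}}{5\cdot2^{s(e)}}.$$

By (F1), $\|\mathbf v_e\|\le1$. Consider a mistake on $(\mathbf x,y)$ in which the method picks $j$. The vectors telescope along the path, so (F2) gives

$$\sum_{e\in P_{yj}}\sigma_e^{yj}\,2^{s(e)-s_{yj}}\langle\mathbf v_e,\mathbf x\rangle=\frac{\langle\mathbf u^y-\mathbf u^j,\mathbf x\rangle}{5\cdot2^{s_{yj}}}\ge\frac\gamma{10}.$$

The same sum with $h_e(\mathbf x)$ in place of $\langle\mathbf v_e,\mathbf x\rangle$ equals $h^{yj}(\mathbf x)\le0$. After $M$ mistakes, the regrets of the learners against the vectors $\mathbf v_e$ therefore sum to at least $\gamma M/10$.

Since the paths are light, the learners of any one rank receive total weight at most $5M$. Apply (1) with $\mu=mb^r$ to each of the at most $8kb^{1-r}$ learners of rank $r$. We obtain

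$$\frac{\gamma M}{10}\le\sum_{r=0}^R\alpha(mb^r)\,(8kmb+5M)\le\frac\gamma{100}(8kmb+5M).$$

Hence $5M\le8kmb$. ∎

Each round takes time polynomial in $k$, plus at most one prediction and one update per binary learner. So the method is efficient whenever we know a metric within a constant factor of the distances $\|\mathbf u^i-\mathbf u^j\|$.

### 4.2 Unknown distances

When the distances are unknown, we run all networks at once. For this we need to bound the number of scales.

**Lemma 3** *Let $0<\gamma\le1$ and $J=\lceil k\log_2(4k/\gamma)\rceil$. If a machine has margin $\gamma$ on a finite set of examples, then some machine with all distances $\|\mathbf u^i-\mathbf u^j\|$, $i\neq j$, in $[1,2^J]$ has margin $\gamma/2$ on that set.*

**Proof:** The margin inequalities are strict, so we may perturb the vectors to make them distinct. Let $d(i,j)=\|\mathbf u^i-\mathbf u^j\|$, and take a minimum spanning tree for $d$. List its edge vectors as $\mathbf z_1,\dots,\mathbf z_{k-1}$, with lengths $\ell_1\ge\dots\ge\ell_{k-1}$. Put $\Lambda=4k/\gamma$ and

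$$\beta_1=1,\qquad\beta_{a+1}=\beta_a\max\Big\{1,\frac{\ell_a}{\Lambda\ell_{a+1}}\Big\}.$$

Define a machine $\tilde U$ by using the edge vectors $\beta_a\mathbf z_a$ on the same tree. The new lengths $\tilde\ell_a=\beta_a\ell_a$ are nonincreasing. They satisfy $\tilde\ell_{a+1}\ge\tilde\ell_a/\Lambda$, with equality whenever $\beta_{a+1}\ne\beta_a$.

Fix $i\ne j$, and let $a$ be the least index on their tree path. Since the tree is minimum, $\ell_a\le d(i,j)$. Every edge $a'$ on the path has either $\beta_{a'}=\beta_a$, or $\beta_{a'}>\beta_a$ and $\tilde\ell_{a'}\le\tilde\ell_a/\Lambda$. Therefore

$$\big\|(\tilde{\mathbf u}^i-\tilde{\mathbf u}^j)-\beta_a(\mathbf u^i-\mathbf u^j)\big\|\le\frac{k\tilde\ell_a}\Lambda\le\frac\gamma4\,\beta_a\,d(i,j).$$

The new distance between $i$ and $j$ thus lies between $\frac34\beta_ad(i,j)$ and $\frac54\beta_ad(i,j)$. On an example with label $i$, the new score gap exceeds $\frac34\gamma\beta_ad(i,j)$. So $\tilde U$ has margin $3\gamma/5$.

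All new distances lie between $\frac34\ell_1\Lambda^{-(k-2)}$ and $k\ell_1$. The ratio of these two numbers is at most $\Lambda^k\le2^J$, and rescaling finishes the proof. ∎

**Proof of Theorem 2:** Take $J$ from Lemma 3. For every network that has a routing, fix a routing in which each $s_{ij}$ is as small as possible. Decreasing $s_{ij}$ preserves (F2). By Lemma 2, every metric with nonzero distances in $[1,2^J]$ is therefore fitted by one of these routed networks.

Their number $N$ is at most $(k^2(J+1)(R+1)+1)^{16kb}$. Since $m^{-1/2}\le\alpha(m)\le\gamma$, we have $\log(1/\gamma)\le m$. Hence

$$\log_2N=O\big(kb(m+\log k)\big).$$

The algorithm keeps a pool of copies of the network method, each with a mass. It starts with one copy of mass $1$ for each network, and it predicts the class with the largest total mass. After round $t$, let $c=c_t/c_{max}$. Each copy of mass $\omega$ that erred is replaced by two copies:

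- one of mass $(1-c/2)\omega$, which ignores the example;
- one of mass $c\omega/4$, which performs its update.

When the algorithm errs, copies holding at least half of the mass err, so the total mass is multiplied by at most $1-c/8$. The total mass never increases. At the end it is at most $N\exp(-Loss(S)/(8c_{max}))$.

Fix $U$, and call an example *clean* if $U$ has margin $\gamma$ on it. Apply Lemma 3 to the clean examples, and choose a network that fits the distances of the resulting machine. Call a copy *good* if it uses this network and has been updated only on clean examples. Such a copy is a run of the network method that erred on each of these examples. By Theorem 4 with margin $\gamma/2$, it has made at most $2kmb$ updates.

Let $\Phi$ be the sum of $2^a\omega$ over the good copies, where $a$ is the number of updates of the copy. Initially $\Phi=1$. A clean example leaves $\Phi$ unchanged, because $(1-c/2)+2(c/4)=1$. Any other example multiplies $\Phi$ by at least $1-c/2\ge2^{-c}$. Therefore

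$$2^{-L_\gamma(U)/c_{max}}\le\Phi\le2^{2kmb}\,N\,e^{-Loss(S)/(8c_{max})}.$$

Taking logarithms and using $8\ln2<6$ gives

$$Loss(S)\le6L_\gamma(U)+6c_{max}(2kmb+\log_2N).\qquad∎$$

## 5 Lower bounds

### 5.1 A hard problem for every rate

We now prove Theorem 3. The classes will be the vertices of a graph of large girth, and each edge will carry $m$ random labels. Each label creates a score gap between the ends of its edge. We spread this gap over the rest of the graph so gradually that the binary problems stay easy.

Replace $\alpha$ by $\min\{1,\alpha\}$. This is again a rate, and it only strengthens the claim about the binary learner. It leaves $\Psi(\delta)$ unchanged for $\delta\le1$, because $F$ has at least two positive terms. So assume $\alpha(1)=1$. Put $A=250\gamma$, so that $16A\le\alpha(\log_2k)\le1$.

**Lemma 4** *Let $P$ be an integer with $1\le P<\Psi(16A)$. There are integers $m\ge1$ and $2\le b\le k$ such that, with $g=\max\{0,\lfloor\log_b(k/4)\rfloor\}$,*

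$$mb\ge P/5,\qquad\alpha(m)\ge A,\qquad\sum_{r=1}^{g+1}\alpha(mb^r)\ge5A.$$

**Proof:** Let $m_0$ be the largest integer at most $P+1$ with $\alpha(m_0)\ge5A$. Since $\alpha(2)\ge2^{-1/2}$, we have $m_0\ge2$.

If $P<2(m_0+1)$, take $b=2$ and $m=\lfloor m_0/2\rfloor$. Then $mb\ge2m_0/3\ge2P/9$, and $\alpha(m)\ge\alpha(mb)\ge5A$.

Otherwise $\alpha(m_0+1)<5A$. Take $m=m_0$ and $b=\lfloor P/(m+1)\rfloor\ge2$, so that $mb\ge4P/9$. Since $F(m+1,k)<10A$, we have $P<\Psi(16A)\le(m+1)k$, and hence $b<k$. Now $(m+1)b\le P$ implies $F(m+1,b)>16A$. With $R=\lfloor\log_bk\rfloor$, this gives $\sum_{r=1}^R\alpha(mb^r)>11A$. The terms are nonincreasing and $R\le g+2\le2(g+1)$, so the first $g+1$ terms sum to at least $5A$. ∎

Fix such $P$, $m$ and $b$.

**The slopes.** Put $\alpha_r=\alpha(mb^r)$ and $V_r=mb^r\alpha_r^2$. Scan $r=1,\dots,g+1$. Keep $r=1$, and keep a later $r$ if $V_r\ge2V_{r'}$, where $r'$ is the last index kept.

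An index $r$ that is not kept has $\alpha_r\le\sqrt2\cdot2^{-(r-r')/2}\alpha_{r'}$. These coefficients sum to less than $4$, so the kept terms form at least a fifth of the sum in Lemma 4. We can therefore choose numbers $a_r\in[0,\alpha_r]$ for $r\ge1$, zero unless $r$ is kept, with $\sum_ra_r=A$.

**The graph.** Start with a path through all $k$ classes. As long as possible, add an edge between two vertices that have degree less than $b$ and are at distance more than $g$. Parallel edges may appear when $g=0$.

The resulting multigraph $G$ is connected and has degrees at most $b$. Its cycles have length at least $g+2$. The vertices of degree less than $b$ lie in one ball of radius $g$. Such a ball has one vertex if $g=0$, and at most $2b^g\le k/2$ vertices otherwise. So $G$ has at least $kb/4$ edges.

Name the ends of each edge $e$ as $e^+$ and $e^-$, and define

$$\phi_e(v)=\sum_{r>\operatorname{dist}_{G-e}(v,e^+)}a_r.$$

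Then $0\le\phi_e\le A$ and $\phi_e(e^+)=A$. The bound on cycle lengths gives $\phi_e(e^-)=0$.

**The machines.** The coordinates are the pairs $(e,l)$, with $e$ an edge and $1\le l\le m$. Their number is $n\ge kmb/4$. Let $\mathcal X$ be the standard basis of $\mathbb R^n$. For signs $\sigma\in\{-1,+1\}^n$, define $\mathbf u^v=\mathbf z^v-\mathbf q^v$, where

$$\mathbf z^v(e,l)=\sigma_{e,l}\,\phi_e(v),\qquad\mathbf q^v(e,l)=2A\operatorname{dist}_G(v,\{e^+,e^-\}).$$

**The norm.** Let $B_2$ and $B_\infty$ be the unit balls of $\ell_2^n$ and $\ell_\infty^n$, and put

$$Z=\bigcap_{T\ge1}\Big(\alpha(T)B_\infty+3\sqrt T\alpha(T)B_2\Big),\qquad Q=\operatorname{conv}\{\mathbf q^v-\mathbf q^{v'}:\ v,v'\text{ adjacent}\}.$$

Both sets are compact, convex and symmetric, and $Z$ contains $3B_2$. Let $\|\cdot\|$ be the norm with unit ball $(Z+Q)/112$. It does not depend on $\sigma$. Vectors in $Z$ and $Q$ have entries of size at most $4$ and $2A$, respectively. So $|\langle\mathbf u,\mathbf x\rangle|\le\|\mathbf u\|$ on $\mathcal X$.

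**Lemma 5** *This norm and instance set admit a binary learner of rate $\alpha$.*

**Proof:** Suppose first that a bound $T\ge1$ on the total weight is known. We add the predictions of a learner for $Z$ and a learner for $Q$.

For $Z$, start from $\mathbf w=0$ and use the update $\mathbf w\leftarrow\mathbf w+\eta c_ty_t\mathbf x_t$, with $\eta=3\alpha(T)$. Its regret against any $\mathbf z$ is at most $\|\mathbf z\|_2^2/(2\eta)+\eta T/2$. On $3\sqrt T\alpha(T)B_2$ this is at most $3T\alpha(T)$. The summand $\alpha(T)B_\infty$ adds at most $T\alpha(T)$.

For $Q$, predict $0$ if $T<\log_2k$. The regret is then at most $2AT\le2T\alpha(T)$. Otherwise, predict with the exponentially weighted average of the at most $k^2$ generators of $Q$. The standard bound [4] gives regret at most $4A\sqrt{T\ln k}$. This is at most $4T\alpha(T)$, because $\sqrt T\alpha(T)\ge A\sqrt{\log_2k}$.

So the regret against $Z+Q$ is at most $8T\alpha(T)$.

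If $T$ is unknown, work in phases $i=1,2,\dots$. Phase $i$ uses the bound $2^i$, and it ends as soon as its weight exceeds $2^i-1$. When the total weight is at most $T$, every phase that starts has $2^i\le4T$. Since $2^{i/2}\alpha(2^i)\le\sqrt{4T}\alpha(4T)$, the total regret is at most

$$8\sum_{2^i\le4T}2^i\alpha(2^i)\le\frac{8\cdot4T\alpha(4T)}{1-2^{-1/2}}\le112\,T\alpha(T).$$

Dividing the predictions by $112$ gives the lemma. ∎

**Lemma 6** *For every $\sigma$, the machine $U$ has margin $\gamma$ on each instance $(e,l)$, with label $e^+$ if $\sigma_{e,l}=1$ and label $e^-$ otherwise.*

**Proof:** Let $f=\{v,v'\}$ be an edge. We first show that $\mathbf z^v-\mathbf z^{v'}\in Z$.

The $m$ coordinates with $e=f$ have size $A\le\alpha_0$. Call them group $0$. For $e\ne f$, a coordinate is zero unless the distances from $v$ and $v'$ to $e^+$ in $G-e$ are $r-1$ and $r$, in some order, for a kept $r$. In that case it has size $a_r\le\alpha_r$, and we put it in group $r$. There are at most $4b^{r-1}$ vertices within distance $r-1$ of $v$ or $v'$, and each meets at most $b$ edges. So group $r$ has at most $4mb^r$ coordinates.

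Fix $T\ge1$. The groups with $mb^r\ge T$ have entries of size at most $\alpha(T)$. Every other group has $V_r\le T\alpha(T)^2$. The kept values $V_r$ at least double from one to the next, so these other groups have total squared Euclidean norm at most $(1+4\cdot2)T\alpha(T)^2$. This proves membership in $Z$.

It follows that $\|\mathbf u^v-\mathbf u^{v'}\|\le112$ for adjacent classes. Hence $\|\mathbf u^i-\mathbf u^j\|\le112\operatorname{dist}_G(i,j)$ for all $i,j$.

On the instance $(e,l)$, class $e^+$ has score $\sigma_{e,l}A$ and class $e^-$ has score $0$. The label $y$ thus has a nonnegative score and leads the other end by $A$. A class $j$ at distance $t\ge1$ from $\{e^+,e^-\}$ has score at most $A-2At$, so $y$ leads it by at least $A(2t-1)\ge A(t+1)/2$. In both cases the lead is at least

$$\tfrac A2\operatorname{dist}_G(y,j)=125\gamma\operatorname{dist}_G(y,j)>\gamma\|\mathbf u^y-\mathbf u^j\|.\qquad∎$$

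**Proof of Theorem 3:** Choose $\sigma$ uniformly at random and present each instance once. By Lemma 6 the sequence is $\gamma$-separable. Each label is a fair coin toss, independent of the past. Every algorithm therefore makes at least $n/2\ge kP/40$ expected mistakes. Lemma 5 supplies the binary learner.

If $\Psi(16A)$ is finite, take $P=\Psi(16A)-1\ge\Psi(16A)/2$. Otherwise $P$ can be arbitrarily large. Since $16A=4000\gamma$, the theorem follows. ∎

### 5.2 The two corollaries

**Proof of Corollary 1:** We have

$$F(m,2)\le\frac{\tau m^{-1/q}}{1-2^{-1/q}}\le2q\tau m^{-1/q}.$$

Theorem 2, with $b=2$ and $m=\lceil(400q\tau/\gamma)^q\rceil$, and the rates in Section 2.1 give all the upper bounds. It remains to prove the lower bound for $\ell_p^n$. Let $q=\max\{2,p'\}$. We obtain the two terms separately.

Let $N$ be the largest power of two below $(8\gamma)^{-q}$. There are unit vectors $\mathbf z_1,\dots,\mathbf z_N\in\ell_p^N$ such that, for all signs $\sigma$, some $\mathbf v$ with $\|\mathbf v\|_{p'}\le1$ has $\langle\mathbf v,\mathbf z_a\rangle=\sigma_aN^{-1/q}$ for every $a$.

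- For $p\le2$, take the standard basis and $\mathbf v=N^{-1/q}\sigma$.
- For $p>2$, let $H_a$ be the rows of a Hadamard matrix. Take $\mathbf z_a=N^{-1/p}H_a$ and $\mathbf v=N^{1/p-3/2}\sum_a\sigma_aH_a$. Then $\|\mathbf v\|_{p'}\le N^{1/p'-1/2}\|\mathbf v\|_2=1$.

Group the classes into pairs, giving a leftover class the zero vector. Pair $i$ gets a new basis vector $\mathbf e_i$, independent random signs with the corresponding vector $\mathbf v_i$, and the weight vectors $3\mathbf e_i\pm\mathbf v_i$. Present all instances $(\mathbf e_i+\mathbf z_a)/2$. Every score gap is at least $N^{-1/q}$ and every distance between weight vectors is at most $8$, so the sequence is $\gamma$-separable. The expected number of mistakes is at least $\lfloor k/2\rfloor N/2=\Omega_p(k\gamma^{-q})$.

For the second term, fix an ordering of the classes. Label the instance $(\mathbf e_0+\mathbf e_i+\mathbf e_j)/3$, for $i\ne j$, by the earlier of $i$ and $j$. Put $\mathbf a_l=2\mathbf e_l-\mathbf e_0$, and let $\mathbf u^l=\varepsilon^{t}\mathbf a_l$ when class $l$ is in position $t$.

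Let $y$ be the label. As $\varepsilon\to0$, the direction of $\mathbf u^y-\mathbf u^l$ tends to that of $\mathbf a_y$ if $l$ is later than $y$, and to that of $-\mathbf a_l$ if $l$ is earlier. In both cases this vector has norm at most $3$ and inner product $1/3$ with the instance. So the labels are $\gamma$-separable for $\gamma\le1/10$.

The adversary inserts the classes into the ordering one at a time. It places the $l$-th class uniformly among $2^{\lfloor\log_2l\rfloor}$ of the available positions, and reveals the position by binary search. Each label is a fair coin toss. This forces $\frac12\sum_{l\le k}\lfloor\log_2l\rfloor=\Omega(k\log k)$ expected mistakes. ∎

**Proof of Corollary 2:** For $b=\lceil k^{1/D}\rceil$, we have $F(m,b)\le(D+1)\alpha(m)\le\gamma/200$. Theorem 2 gives the upper bound.

For the lower bound, take

$$\gamma=\frac1{4000\sqrt{\log_2k}},\qquad\alpha(T)=\max\Big\{T^{-1/2},\frac\gamma{400D}\Big\}.$$

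Then $\alpha(m)\le\gamma/(400D)$ for some $m=O(D^2\log k)$, and Theorem 3 applies. Every term of $F$ is at least $\gamma/(400D)$. So $F(m',b)\le4000\gamma$ forces $\log_bk\le D/c$, where $c=1/(4000\cdot400)$. Hence $\Psi(4000\gamma)\ge k^{c/D}$. ∎
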